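# When Is the Least Squares Implied Volatility Unique? Kernels, Expiries and a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares kernel estimator of the implied volatility surface fits one Black-Scholes volatility to all option prices in a window. Its criterion need not be convex, and we ask when it nevertheless has a single local minimum. We prove that it does for all arbitrage-free prices under four conditions: strikes form a continuum, their weights satisfy a concavity condition, the expiries in the window differ by at most a factor of two, and implied volatility times the square root of the longest expiry is at most one. For uniformly spread strikes, the concavity condition holds for the quartic and Epanechnikov kernels at every bandwidth up to a quarter of the target moneyness. The factor two is sharp. By contrast, every continuous, symmetric, unimodal kernel that has unbounded support or is infinitely differentiable fails even for one expiry. At each sufficiently small bandwidth, some target moneyness and some arbitrage-free smile then produce two global minimizers, and the estimate jumps.

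**Keywords:** implied volatility surface, least squares kernel smoothing, no-arbitrage, local minima, choice of kernel

## 1 Introduction

Many quantities in finance are defined as the solution of a fitting problem. Such a definition is useful only if the solution is unique and can be found. Otherwise the reported number depends on the search routine, and it may jump while the market barely moves.

For a single option, implied volatility raises no such difficulty, because the Black-Scholes (BS) price increases with volatility; see Manaster and Koehler (1982). Beckers (1981) and Whaley (1982) extract one volatility from several options by least squares. Fengler and Wang (2003) localize this idea to estimate the implied volatility surface (IVS). At target moneyness $\kappa_0$ and maturity $\tau_0$, they minimize

$$\sum_{i=1}^n\{\tilde C_i-C_i^{BS}(\sigma)\}^2\,W(\kappa_i)\,K_1\Big(\frac{\kappa_i-\kappa_0}{h_1}\Big)K_2\Big(\frac{\tau_i-\tau_0}{h_2}\Big)\tag{1}$$

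over $\sigma$. Here $\tilde C_i$ are observed prices, $W$ is a weight function, and $K_1,K_2$ are quartic kernels. They use golden section search, which requires a unimodal criterion. Their justification concerns the limit of vanishing bandwidths, in which only one contract remains.

With several contracts, unimodality can fail. Let the asset price be 100 and the interest rate zero. Take a call with strike 100, maturity 0.01 and price 0.40, and a put with strike 60, maturity 1 and price 1.00. The implied volatilities are about 10% and 36%, and a BS model with time-dependent volatility generates both prices. At $\sigma=0,\ 0.1,\ 0.2,\ 0.3$, the sum of squared errors is $1.16,\ 1.00,\ 1.11,\ 0.97$. Hence there are two local minima.

General theory does not say when this happens. Nonlinear least squares problems can have several local minima (Demidenko, 2000), even with a monotone link function (Auer et al., 1996). The population criterion of a correctly specified model with monotone link has only one; see Ma (2021, Theorem 3.2). In our setting, correct specification means that there is no smile. Cox (2020) gives conditions under which a random criterion almost surely has one global minimizer, but this excludes neither local minima nor jumps. In the IVS literature, no-arbitrage is usually imposed on the output of a smoother, as in Aït-Sahalia and Duarte (2003) and Fengler (2009). We know of no uniqueness result for (1) that covers arbitrary arbitrage-free smiles at a fixed bandwidth.

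We show that no-arbitrage in the input can replace correct specification. For a continuum of suitably weighted strikes and total volatility at most one, the criterion is unimodal whenever the longest expiry in the window is at most twice the shortest. No larger factor is possible. The kernel is also decisive: the quartic kernel has this guarantee and the Gaussian kernel does not. This contrasts with density estimation, where the Gaussian kernel gives good control of the number of modes (Silverman, 1981).

Section 2 states the results. Section 3 applies them to the kernels and expiries used by Fengler and Wang, and Section 4 concludes. All proofs are in the appendix.

## 2 Uniqueness of the Least Squares Kernel Estimate

Let $\kappa$ be the strike divided by the forward price, and put $k=\ln\kappa$. Call prices $C(k,\tau)$ are expressed in units of the discounted forward, so that put prices are $P=C-1+\kappa$. With total volatility $s=\sigma\sqrt\tau$, the BS formula reads

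$$C^{BS}(k,s)=\Phi(-k/s+s/2)-e^k\Phi(-k/s-s/2).$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. For a design measure $\mu$, define

$$L(\sigma)=\int\{C(k,\tau)-C^{BS}(k,\sigma\sqrt\tau)\}^2\,\mu(dk,d\tau).\tag{2}$$

A discrete $\mu$ gives (1), with the kernel written in forward moneyness. A density in $k$ describes the limit of many strikes at fixed bandwidths.

We use the following assumptions.

**(A1)** At each expiry, $(1-\kappa)^+\le C\le1$, $C$ is nonincreasing in $\kappa$, and $P/\kappa$ is nondecreasing in $\kappa$.

**(A2)** $\mu=e^{-k}w(k)\,dk\otimes\sum_{j=1}^J\omega_j\delta_{\tau_j}$, where $\omega_j>0$ and $0<\tau_1<\dots<\tau_J$.

**(A3)** The function $w\ge0$ is bounded and not almost everywhere zero. It is nondecreasing up to a mode $k^*$ and nonincreasing from there on. Moreover, $\sqrt w$ is concave on the set of points between $0$ and $k^*$, inclusive, at which $w>0$.

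**(A4)** $\tau_J\le2\tau_1$.

Assumption (A1) holds whenever $C=E(X-\kappa)^+$ with $X\ge0$ and $EX=1$. It is weaker than absence of static arbitrage, since it involves neither general butterfly spreads nor calendar spreads. Assumption (A2) gives all expiries the same strike weights. Its factor $e^{-k}$ is a normalization that makes puts and calls symmetric. Assumption (A3) limits how fast the weight may rise away from the money, and permits any monotone decay. We verify it for common kernels in Section 3.1.

**THEOREM 1.** *Assume (A1)–(A4), and put $\bar\sigma=\tau_J^{-1/2}$.*

*(a) At every stationary point of $L$ in $(0,\bar\sigma]$ we have $L''>0$. Hence there is at most one such point.*

*(b) Suppose also that the implied volatilities are at most $\bar\sigma$ $\mu$-almost everywhere, and are not $\mu$-almost everywhere zero. Then there is $\hat\sigma\in(0,\bar\sigma]$ with $L'<0$ on $(0,\hat\sigma)$ and $L'>0$ on $(\hat\sigma,\infty)$.*

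*(c) If $J=1$ and $w$ vanishes outside $1/2\le\kappa\le2$, then (a) and (b) hold for every finite $\bar\sigma$.*

The smile need not be smooth or nearly flat. The monotonicity in (A1) cannot be dropped, as we show after the proof.

For the negative results, a simple family of prices suffices. Fix any $\sigma_*>0$ and put

$$C_\theta(k,\tau)=(1-\theta)(1-\kappa)^++\theta\,C^{BS}(k,\sigma_*\sqrt\tau),\qquad0<\theta<1.\tag{3}$$

These prices come from a martingale that follows the BS model with probability $\theta$ and otherwise stays constant. They are free of arbitrage, and their implied volatilities lie in $(0,\sigma_*)$.

We say that a design *admits a jump* if two things hold. First, for some $\theta$ the criterion has two global minimizers $\sigma_1<\sigma_2$ in $(0,\sigma_*)$. Second, all global minimizers are at most $\sigma_1$ for smaller $\theta$ and at least $\sigma_2$ for larger $\theta$.

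The next result explains the factor two. It includes finite samples.

**THEOREM 2.** *Consider finite nonzero designs with compact support in $\mathbb R\times(0,\infty)$.*

*(a) Suppose that $\max k^2/\tau\le2\min k^2/\tau$ on the support of $\mu$. Then, for all prices with $(1-\kappa)^+\le C\le1$, we have $L''>0$ at every stationary point with $\sigma^2\max\tau\le1$.*

*(b) Let $y_i$ be the minimum of $k^2/\tau$ on the support of $\mu_i$, $i=1,2$. If $y_1>2y_2$, then for every $\sigma_*$ there is $\omega>0$ such that $\mu_1+\omega\mu_2$ admits a jump.*

Applied to two single options, (b) shows that the constant in (a) is sharp. Applied to two expiries with a common weight $w$ whose compact support excludes $k=0$, it gives $y_1/y_2=\tau_2/\tau_1$. Thus the constant in (A4) is sharp as well.

Finally, many kernels fail already for one expiry.

**THEOREM 3.** *Let $K$ be a continuous symmetric probability density that is nonincreasing on $[0,\infty)$. Suppose that $K$ has unbounded support or is infinitely differentiable on $\mathbb R$. Then there is $a>0$ with the following property. For every expiry $\tau$, every $\sigma_*$ and all sufficiently small $h$, the design*

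$$K\Big(\frac{\kappa-\kappa_0}h\Big)\,d\kappa\otimes\delta_\tau,\qquad\kappa>0,\quad\kappa_0=1+ah,$$

*admits a jump.*

This covers the Gaussian, logistic, Laplace and Cauchy kernels. The offending smile depends on $h$, so the theorem does not conflict with consistency at a fixed smile.

## 3 Applications

### 3.1 Weighting Functions, Kernels, and Line Search

Let $V$ denote the weight function multiplied by the density of strikes.

**COROLLARY 1.** *Let $K$ be the Epanechnikov or the quartic kernel, and let $0<h\le\kappa_0/4$. Suppose that $V>0$ and that $\ln V$ is concave in $k$ with a maximum at $k=0$; a constant $V$ is allowed. Then*

$$K\{(\kappa-\kappa_0)/h\}\,V\,d\kappa=e^{-k}w(k)\,dk$$

*for a function $w$ satisfying (A3).*

The arctangent weights that Fengler and Wang assign to calls and puts add up to one. By put-call parity, a call and a put with the same strike have the same pricing error. If both are quoted on the same strikes, $V$ therefore reduces to the strike density. Their bandwidths, from 0.015 to 0.05, are well within the permitted range.

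Unimodality carries over to large noisy samples at fixed bandwidths.

**COROLLARY 2.** *Let the assumptions of Theorem 1(b) hold, with $w$ compactly supported. Let $(k_i,T_i,e_i)$ be i.i.d., with $E|e_i|<\infty$ and $E(e_i\mid k_i,T_i)=0$. Let $\Omega\ge0$ be a bounded function such that $\Omega$ times the law of $(k_i,T_i)$ equals $\mu$. Put*

$$L_n(\sigma)=\frac1n\sum_{i=1}^n\Omega(k_i,T_i)\{C(k_i,T_i)+e_i-C^{BS}(k_i,\sigma\sqrt{T_i})\}^2.$$

*Fix a compact interval in $(0,\infty)$ with $\hat\sigma$ in its interior. Almost surely, for all large $n$, $L_n$ is strictly unimodal on this interval, and its minimizer there converges to $\hat\sigma$.*

Under these conditions, golden section search finds the minimizer over the search interval.

### 3.2 The DAX Expiries

The February 2001 sample of Fengler and Wang has expiries of 14, 42, 77 and 133 days. Their maturity bandwidth is 0.07 years, or about 25.5 days. Assumption (A4) holds for every nonempty window with a target maturity of at least 40 days.

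Between about 16.5 and 39.5 days, the window contains the expiries of 14 and 42 days, whose ratio is three. As the target maturity crosses this range, the ratio of their kernel weights takes every positive value. By Theorem 2(b), for any common strike window that is bounded away from the money, some target maturity in this range admits a jump.

This is a statement about the design. We do not claim that a jump occurs in the DAX data, and the proof of Theorem 2(b) uses very unequal weights. The guarantee of Theorem 1 can be kept by smoothing in $\ln\tau$ with a window of half-width at most $\frac12\ln2$, since (A4) then always holds.

## 4 Conclusion

Under (A2)–(A4) and a bound on total volatility, absence of arbitrage makes the least squares implied volatility unique and accessible to a line search. The factor two between expiries cannot be increased, and the quartic kernel cannot be replaced by the Gaussian.

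We have not determined how smoothly a kernel may vanish at the edge of its support. Order two is admissible, while the proof of Theorem 3 excludes kernels with 512 continuous derivatives. Nor do we claim that the bound on total volatility is optimal.

## A Proofs

As in Mäkeläinen et al. (1981), we examine the second derivative only at stationary points. By *Chebyshev's inequality* we mean that a nondecreasing and a nonincreasing function of one random variable have nonpositive covariance.

### Preliminaries

Put

$$q=\frac{C-(1-\kappa)^+}{\min(1,\kappa)},\qquad m=\min(1,\kappa^2)\,\mu .$$

The measure $m$ is finite for all our designs. Under (A2), its strike part is $e^{-|k|}w(k)\,dk$. Under (A1), $0\le q\le1$ and $q$ is nonincreasing in $|k|$ on each side of the money.

In the BS model, $q$ equals $\beta_s(k)=C^{BS}(|k|,s)$. Thus $L=\int(q-\beta_s)^2dm$, with $s=\sigma\sqrt\tau$. Write $z=|k|/s$ and $c=s/2$. The vega $v_s=\partial_s\beta_s=\phi(z-c)$ satisfies $s\,\partial_s\ln v_s=z^2-c^2$. Integrating it over $(0,s)$ gives

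$$\beta_s=s\,v_s\,r_c(z),\qquad r_c(z)=\int_0^1\mathcal E_c(x)\,dx,\qquad \mathcal E_c(x)=e^{-z^2(x^{-2}-1)/2}\,e^{c^2(1-x^2)/2}.$$

The function $r_0$ decreases from $r_0(0)=1$. It equals $1-zR(z)$, where $R(z)=\Phi(-z)/\phi(z)$, because $x\phi(z/x)-z\Phi(-z/x)$ is a primitive of $\phi(z/x)$ in $x$. For $c\le1$,

$$\frac1{z^2+3}\le r_0\le r_c\le\frac{r_0}{1-c^2/3},\qquad\frac1{r_c}\ge1+z^2-c^2.\tag{4}$$

The first bound follows from

$$1=\int_0^1(x^3\mathcal E_0)'\,dx=\int_0^1(3x^2+z^2)\,\mathcal E_0\,dx.\tag{5}$$

The second is immediate. The third follows from Chebyshev's inequality and $\int_0^1e^{c^2(1-x^2)/2}dx=\sum_{j\ge0}c^{2j}/(2j+1)!!$. The last follows from $1=\int_0^1(x\mathcal E_c)'dx=\int_0^1(1+z^2/x^2-c^2x^2)\,\mathcal E_c\,dx$.

Differentiating $L$, we obtain

$$\tfrac12\sigma L'=D-N,\qquad D=\int\beta_s\,sv_s\,dm,\qquad N=\int q\,sv_s\,dm.$$

At a stationary point $D=N$. Hence, at such a point and for every constant $A$,

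$$\tfrac12\sigma^2L''=\int\{1+(z^2-c^2-A)r_c(z)\}\,s^2v_s^2\,dm+\int(A-z^2+c^2)\,q\,sv_s\,dm.\tag{6}$$

The following lemma is a case of the variation diminishing property of Karlin (1968). We include a direct proof.

**LEMMA 1.** *Let $w\ge0$ and $w_*>0$ be polynomially bounded on $(0,\infty)$, with $w/w_*$ quasi-concave. Put*

$$Q(u)=\int_0^\infty e^{-k^2/2u^2}w\,dk\Big/\int_0^\infty e^{-k^2/2u^2}w_*\,dk.$$

*If $Q'(s)\ge0$, then $Q$ is nondecreasing on $(0,s]$.*

PROOF: Suppose that $Q'(u_1)<0$ for some $u_1<s$. The minimum of $Q$ on $[u_1,s]$ is then attained at a point $u_2$ with $Q'(u_2)=0$ and $Q(u_2)<Q(u_1)$.

The function $g=\{w-Q(u_2)w_*\}e^{-k^2/2u_2^2}$ integrates to zero against both $1$ and $k^2$. The set $\{g\ge0\}$ is an interval with endpoints $0\le k_1<k_2\le\infty$. For $\gamma>0$, let $\chi$ be the affine function that agrees with $y\mapsto e^{-\gamma y}$ at $k_1^2$ and $k_2^2$. If $k_2=\infty$, take $\chi=e^{-\gamma k_1^2}$.

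Then $\{e^{-\gamma k^2}-\chi(k^2)\}g\le0$, so that $\int e^{-\gamma k^2}g\,dk\le0$. With $2\gamma=u_1^{-2}-u_2^{-2}$, this says $Q(u_1)\le Q(u_2)$, a contradiction. ∎

For each half-line on which $w$ has positive mass, let $A_\pm(s)$ be the mean of $k^2/s^2-s^2/4$ under the law on that half-line proportional to $v_se^{-|k|}w\,dk$. The main estimate involves the design only.

**LEMMA 2.** *Assume (A3). Let $0<s,t\le1$ and $1/2\le s^2/t^2\le2$. Let $A$ be $A_+(s)$ or $A_-(s)$, and put*

$$\Gamma(z)=e^{-z^2}\{1+(z^2-t^2/4-A)\,r_{t/2}(z)\}.$$

*Then $I:=\int_{\mathbb R}\Gamma(|k|/t)\,w(k)\,dk>0$.*

PROOF: By reflection we may assume $k^*\ge0$. In this proof, $c=t/2$. Define

$$\Gamma_p(z)=e^{-z^2}\{1+(z^2-p)r_0(z)\}.$$

By (4),

$$\Gamma\ge\Gamma_p\quad\text{whenever }p\ge0\text{ and }p\ge\frac{A+c^2}{1-c^2/3}.\tag{7}$$

*Step 1: small $A$.* For $w\equiv1$, the first two moments of a truncated normal law give

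$$A_\pm(s)=A^0:=1-\frac{s/2}{R(s/2)}.$$

Suppose that $A\le A^0$. Both $x/R(x)$ and $xR(x)$ are increasing, and $8^{-1/2}R(8^{-1/2})=0.341\ldots<3/8$. Put $c'=c/\sqrt2$, so that $c'\le s/2$ and $c'\le8^{-1/2}$. Then

$$1-A\ge\frac{c'}{R(c')}\ge\frac83c'^2=\frac43c^2.$$

So (7) applies with $p=1$. Since $\Gamma_1(z)>0$ for $z>0$, we get $I>0$.

By Chebyshev's inequality, $A\le A^0$ on any half-line where $w$ is nonincreasing in $|k|$. We may therefore assume from now on that $k^*>0$ and $A=A_+(s)>A^0$. In particular, $w(-k)\le w(0+)$ for $k>0$. Put

$$Z(u)=\int_0^\infty e^{-k^2/2u^2}w(k)\,dk,\qquad M=\frac{sZ'(s)}{Z(s)}.$$

Since $v_se^{-k}$ is proportional to $e^{-k^2/2s^2}e^{-k/2}$, Chebyshev's inequality gives

$$A\le M-s^2/4.\tag{8}$$

We shall also use that $w/w_*$ is quasi-concave on $(0,\infty)$ whenever $\sqrt{w_*}$ is positive, convex and nondecreasing. Indeed, for $\lambda>0$ the set $\{\sqrt w\ge\lambda\sqrt{w_*}\}$ meets $(0,k^*]$ in an interval, and the ratio is nonincreasing on $[k^*,\infty)$.

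Finally, put $u_x=tx/\sqrt{1+x^2}$ for $0<x\le1$. Then

$$u_x\le u_1=t/\sqrt2\le s.\tag{9}$$

This is the essential use of the factor two.

*Step 2: $M\ge3$.* Apply Lemma 1 with $w_*=k^{M-1}$, for which $Q'(s)=0$. It follows that $Z(u)/u^M$ is nondecreasing on $(0,s]$. Hence $w(0+)=0$, and $w$ vanishes for $k<0$. Using $\beta_t=t\int_0^1v_{xt}\,dx$, we have

$$\mathcal D(t):=\int t\,\beta_tv_t\,e^{-|k|}w\,dk=\frac{t^2}{2\pi}\int_0^1e^{-t^2(1+x^2)/8}Z(u_x)\,dx.\tag{10}$$

By (9) and (8), $t\mathcal D'/\mathcal D\ge2-t^2/2+M>A+1$. Direct differentiation gives $t\mathcal D'-(A+1)\mathcal D=t^2e^{-c^2}I/(2\pi)$. Therefore $I>0$.

*Step 3: reduction to a reference weight.* By (5),

$$\Gamma_p(z)=2e^{-z^2}-\int_0^1(p+3x^2)\,e^{-z^2(1+x^{-2})/2}\,dx,$$

and consequently

$$\int_0^\infty\Gamma_p(k/t)\,w\,dk=2Z(u_1)-\int_0^1(p+3x^2)Z(u_x)\,dx.$$

Let $w_*$ be continuous with $w_*(0)=1$, and suppose that the ratio $Q$ of Lemma 1 is nondecreasing on $(0,s]$. By (9), the last expression is at least $Q(u_1)$ times the same expression for $w_*$. Moreover, $w(-k)\le w(0+)=Q(0+)\le Q(u_1)$. For $p$ as in (7), we obtain

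$$I\ge t\,Q(u_1)\,F,\qquad F=\int_0^\infty\Gamma_p(z)\,w_*(tz)\,dz-\Lambda(p),\tag{11}$$

where $\Lambda(p)=\int_0^\infty\max(-\Gamma_p,0)\,dz$. It remains to choose $w_*$ and $p$ with $F>0$.

Put $f=e^{-z^2}r_0$ and $f_j=\int_0^\infty z^jf\,dz$. From $zr_0'=(1+z^2)r_0-1$ we get

$$\Gamma_p=-(zf)'+(2-p)f,\qquad\int_0^\infty z^j\,\Gamma_p\,dz=(j+2-p)f_j.\tag{12}$$

Integrating $f=\int_0^1e^{-z^2(1+x^{-2})/2}dx$ first in $z$ yields

$$f_0=\sqrt{\tfrac\pi2}(\sqrt2-1)=0.5191\ldots,\quad f_1=1-\tfrac\pi4=0.2146\ldots,\quad f_2=\sqrt{\tfrac\pi2}\big(\tfrac3{\sqrt2}-2\big)=0.1520\ldots$$

The function $\Gamma_2$ has the sign of the increasing function $z^2+1/r_0-2$. Its zero $z_0$ is below $1/2$, because $r_0(1/2)=0.5618\ldots<4/7$. Hence

$$\Lambda(2)=z_0f(z_0)=\frac{z_0e^{-z_0^2}}{2-z_0^2}\le\frac27e^{-1/4}<0.223.$$

Since $\Lambda$ is convex, vanishes at $1$ and has slope at most $f_0$,

$$\Lambda(p)\le\begin{cases}0.223\,(p-1),&1\le p\le2,\\0.223+f_0\,(p-2),&p\ge2.\end{cases}\tag{13}$$

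Put $\ell=\sqrt2\,s/t\in[1,2]$. By (8),

$$\frac{A+c^2}{1-c^2/3}\le M+\frac{t^2}{12-t^2}\big(M+3-\tfrac32\ell^2\big).$$

Thus (7) holds for every

$$p\ge p_0:=M+\tfrac1{11}\big(M+3-\tfrac32\ell^2\big)^+.$$

*Step 4: $M\le1$.* Take $p=5/4\ge p_0$ and $w_*=e^{-k/2}$. Lemma 1 applies to the pair $(we^{-k/2},e^{-k/2})$, because $w$ is unimodal and $A>A^0$. By Chebyshev's inequality, the ratio of $Z(u)$ to $\int_0^\infty e^{-k^2/2u^2}we^{-k/2}dk$ is also nondecreasing. The product of these two ratios is $Q$, so (11) applies. By (12) and $c\le1/2$,

$$\int_0^\infty\Gamma_p\,e^{-cz}dz=\int_0^\infty fe^{-cz}\big(\tfrac34-cz\big)dz\ge\tfrac34f_0-\tfrac78f_1>0.2>\Lambda(5/4).$$

*Step 5: $1<M<3$.* Take $p=p_0$ and $w_*=(1+yk/s)^2$. With $\nu=\sqrt{2/\pi}$, the condition $Q'(s)=0$ reads

$$\delta_0:=M-2=\frac{y^2-1}{1+2\nu y+y^2}.$$

It has a solution $y>0$, and Lemma 1 then gives (11). Put $\xi=y/\ell$ and

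$$\delta=p-2=\max(\delta_0,\delta_1),\qquad\delta_1=\frac{12\delta_0+5-\frac32\ell^2}{11}.$$

Note that $-1<\delta\le31/22$. Since $w_*(tz)=(1+\sqrt2\,\xi z)^2$, (12) gives

$$F=-\delta f_0+2\sqrt2\,\xi(1-\delta)f_1+2\xi^2(2-\delta)f_2-\Lambda(p).$$

Insert (13) and divide by $\sqrt2f_1=0.3034\ldots$. This yields

$$\frac F{\sqrt2f_1}>\begin{cases}2\xi-\frac34-\frac94\delta,&\delta\le0,\\[2pt](\xi^2+2\xi+\frac72)\{\Theta(\xi)-\delta\},&\delta\ge0,\end{cases}\qquad\Theta(\xi)=\frac{2\xi^2+2\xi-\frac34}{\xi^2+2\xi+\frac72}.\tag{14}$$

We claim that

$$\delta\le\tfrac56\xi-\tfrac13\quad\text{if }\xi\le1,\qquad\delta\le0.61\ln\xi+0.4\quad\text{if }\xi>1.\tag{15}$$

Suppose first that $y\le1$, so that $\xi\le1/\ell\le1$. Then

$$\delta_0\le\frac{y-1}{y+1}\le\tfrac23y-\tfrac58,$$

where the second inequality holds because $\frac23y^2-\frac{23}{24}y+\frac38$ has no real root. Hence $\delta_0\le\min(0,\frac43\xi-\frac58)\le\frac56\xi-\frac13$. For $\delta_1$ it suffices to check

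$$8\ell\xi-\tfrac52-\tfrac32\ell^2\le\tfrac{55}6\xi-\tfrac{11}3.$$

This inequality is linear in $\xi$. At $\xi=0$ it follows from $\ell\ge1$. At $\xi=1/\ell$ it follows from $\frac32\ell^2+\frac{55}{6\ell}\ge3\{\frac32(\frac{55}{12})^2\}^{1/3}>\frac{55}6$.

Suppose next that $y>1$, so that $\xi>1/2$. With $\eta=\ln y$, we have $\delta_0=\sinh\eta/(\cosh\eta+\nu)$. Its derivative in $\eta$ is at most $1/(1+\nu)<0.557$. Thus $\delta_0\le0.557\ln(\ell\xi)$, and

$$\delta_0\le0.557\ln\xi+0.387,\qquad\delta_1\le0.61\ln\xi+\max_{\ell}\Big(0.61\ln\ell+\frac{5-\frac32\ell^2}{11}\Big).$$

The maximum, attained at $\ell^2=6.71/3$, is below $0.4$. This proves (15) for $\xi>1$. For $1/2<\xi\le1$, both bounds are at most $0.61\ln\xi+0.43$. The tangent inequality $0.61\ln\xi\le\frac56\xi-0.8$ then completes the proof of (15).

It remains to see that the right side of (14) is nonnegative. If $\delta\le0$, it is at least $\xi/8$ for $\xi\le1$ by (15), and it is clearly positive for $\xi>1$. If $\delta\ge0$, we need $\delta\le\Theta(\xi)$. The function $\Theta$ is increasing, and there are four ranges.

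- For $\xi\le1$, use (15) and
$$(\xi^2+2\xi+\tfrac72)\{\Theta(\xi)-\tfrac56\xi+\tfrac13\}=\tfrac1{12}(1-\xi)(10\xi^2+2\xi+5)\ge0.$$
- For $1<\xi\le3$, the tangent inequality $0.61\ln\xi\le\frac13\xi-0.24$ gives $\delta\le\frac13\xi+\frac16$, and
$$(\xi^2+2\xi+\tfrac72)\{\Theta(\xi)-\tfrac13\xi-\tfrac16\}=\tfrac16(\xi-1)(8+5\xi-2\xi^2)\ge0.$$
- For $3<\xi\le4$, (15) gives $\delta<5/4<93/74=\Theta(3)$.
- For $\xi>4$, we have $\delta\le31/22<157/110=\Theta(4)$.

Hence $F>0$ and $I>0$. ∎

### Proof of Theorem 1

(a) Let $\sigma\le\bar\sigma$ be stationary, and put $s_j=\sigma\sqrt{\tau_j}$. In (6), take for $A$ the largest of the numbers $A_\pm(s_j)$.

By (A1) and Chebyshev's inequality, each expiry and each side of the money contributes a nonnegative amount to the second integral. Since $v_s^2e^{-|k|}=e^{-z^2-c^2}/(2\pi)$, expiry $j$ contributes to the first integral a positive multiple of the quantity $I$ in Lemma 2, with $t=s_j$. The lemma applies by (A4), so $L''(\sigma)>0$.

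Between two such points there would be a local maximum, which is impossible.

(b) For $\sigma>\bar\sigma$ we have $\beta_s>q$ almost everywhere, so $L'>0$. In view of (a), it suffices to show that $D/N\to0$ as $\sigma\to0$.

Put $Y(u)=\int_{\mathbb R}e^{-k^2/2u^2}w\,dk$. Formula (10) holds for general $w$ with $Y$ in place of $Z$. By (A4), it gives $D=O\{\sigma^2Y(s_1)\}$.

By (A1), at some expiry $i$ the function $q$ is bounded away from zero on a bounded interval that has positive $w$-mass and endpoint $0$. This interval carries a share of $Y(u)$ that stays bounded away from zero as $u\downarrow0$. Indeed, if $w$ has mass on only one side of the money, the share increases as $u$ decreases, by Chebyshev's inequality. Otherwise, unimodality makes $w$ bounded away from zero near $0$, while $Y(u)=O(u)$.

Thus $N\ge\mathrm{const}\cdot\sigma Y(s_i)\ge\mathrm{const}\cdot\sigma Y(s_1)$ for small $\sigma$, and $D/N=O(\sigma)$.

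(c) Only stationary points with $s>1$ remain, and there $z^2\le(\ln2)^2<1/2$.

If $s\le2$, take $A=1/2-c^2$ in (6). The second integrand is nonnegative. The first is positive, because $r_c\le3/2$ by (4).

If $s>2$, then $c>z$, and $1-\beta_s=v_s\{R(c-z)+R(c+z)\}\le\sqrt{2\pi}\,v_s$. Taking $A=-c^2$ and using $q\le1$, we get

$$\tfrac12\sigma^2L''=\int\{sv_s+z^2(\beta_s-q)\}\,sv_s\,dm\ge\int(s-\sqrt{2\pi}\,z^2)\,sv_s^2\,dm>0.\qquad∎$$

*Remark.* To see that monotonicity is needed, take $J=1$, $w\equiv1$ and a small $s$. Let $q$ be constant on $2s\le k\le3s$ and zero elsewhere. The constant that makes $s$ stationary is $O(s)$, so the price bounds hold. Put $A=3$ in (6). The second integral is negative. The first is negative for small $s$, because $\int_0^\infty\Gamma_3\,dz=-f_0$. So this stationary point is a local maximum.

### A criterion for jumps

**LEMMA 3.** *Let $m$ be finite and nonzero, with expiries in a compact subset of $(0,\infty)$. Compute $N$ from $q=\beta_{\sigma_*\sqrt\tau}$, and put $G=D/N$. If $G$ is not nondecreasing on $(0,\sigma_*)$, the design admits a jump.*

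PROOF: Let $L_\theta$ be the criterion for the prices (3). Then $\frac12\sigma L_\theta'=N(G-\theta)$. Choose $\sigma_0<\sigma_*$ with $G'(\sigma_0)<0$. For no $\theta$ is $\sigma_0$ a local minimizer.

Extend $L_\theta$ continuously to $\sigma=0$. The continuous function

$$\theta\mapsto\min_{[0,\sigma_0]}L_\theta-\min_{[\sigma_0,\sigma_*]}L_\theta$$

is negative at $\theta=0$ and positive at $\theta=1$. Let $\theta\in(0,1)$ be a zero.

We have $G\ge1$ on $[\sigma_*,\infty)$. Also $G(0+)=0$, because $\beta_s=s\int_0^1v_{xs}dx\le e^{S^2/8}(s/S)\beta_S$ for $s\le S$. Hence $L_\theta$ has global minimizers $\sigma_1<\sigma_0<\sigma_2$ in $(0,\sigma_*)$.

For $\sigma<\sigma'$, the difference $L_\theta(\sigma')-L_\theta(\sigma)$ is strictly decreasing in $\theta$. So increasing $\theta$ excludes minimizers below $\sigma_2$, and decreasing it excludes those above $\sigma_1$. ∎

### Proof of Theorem 2

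(a) Take $A=\max z^2$ in (6). The second integrand is nonnegative. By (4),

$$1+(z^2-c^2-A)r_c\ge(1+2z^2-2c^2-A)\,r_c\ge r_c/2>0.$$

(b) Put $\lambda=1/(2\sigma^2)$, and let $N_i,D_i$ be the integrals of Lemma 3 for $\mu_i$. On compact sets, $v_se^{\lambda k^2/\tau}$ stays between positive constants as $\lambda\to\infty$. By (4), $s$ and $r_c$ contribute only polynomial factors. Therefore

$$\ln N_i=-\lambda y_i+o(\lambda),\qquad\ln D_i=-2\lambda y_i+o(\lambda).$$

Take $\omega=e^{-T}$ and $\lambda=bT$, and let $T\to\infty$. Then

$$T^{-1}\ln G\to\min(by_1,1+by_2)-\min(2by_1,1+2by_2).$$

For $1/2<b(y_1-y_2)<1$, the limit equals $b(y_1-2y_2)-1$, which is strictly increasing in $b$. Larger $b$ means smaller $\sigma$. So for large $T$, the function $G$ is not nondecreasing on $(0,\sigma_*)$, and Lemma 3 applies. ∎

### Proof of Theorem 3

Substitute $\kappa=1+hy$ and $s=hu$. As $h\to0$, dominated convergence shows that $h^{-1}G(hu/\sqrt\tau)$ tends to a constant positive multiple of

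$$G_0(u)=\frac1{H(u)}\int r_0(|y|/u)\,\phi(\sqrt2\,y/u)\,K(y-a)\,dy,\qquad H(u)=\int\frac1u\,\phi(y/u)\,K(y-a)\,dy.$$

By Lemma 3, it suffices to find $a>0$ for which $G_0$ is not nondecreasing. From $e^{-z^2}/3\le r_0(z)\le1$, we have

$$\frac u6\,\frac{H(u/2)}{H(u)}\le G_0(u)\le\frac u{\sqrt2}\,\frac{H(u/\sqrt2)}{H(u)}.\tag{16}$$

*Choice of $a$.* Let $d=512$. Choose $0=x_0<x_1<\dots$ with $K(x_n)=2^{-n}K(0)$, and put $g_n=x_n-x_{n-1}$.

The sequence $2^{n/d}g_n$ is unbounded. Otherwise $x_n$ would converge to a finite $b$ with $K(b)=0$ and $K(x_n)\ge\mathrm{const}\cdot(b-x_n)^d$. This is impossible if $K$ has unbounded support or $d$ continuous derivatives.

The sequence therefore attains a new maximum at arbitrarily large indices $n$. At such an index,

$$x_n-x_{n-d}\le2d\,g_n.$$

Also $K(x_n)g_n\le\int_{x_{n-1}}^{x_n}K\to0$. Fix such an $n>d$ with $2^dK(x_n)g_n\le\int_0^{x_1}K$. Write $a=x_n$, $g=g_n$ and $\varepsilon=K(a)$. Then

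$$\int_0^{(2d+1)g}K(y-a)\,dy\ge2^d\varepsilon g.\tag{17}$$

Indeed, if $(2d+1)g\le a$, the integrand is at least $2^d\varepsilon$ on $[2dg,(2d+1)g]$. Otherwise the integral is at least $\int_0^{x_1}K$.

*Growth bound.* Suppose that $G_0$ is nondecreasing. We have $H(0+)=\varepsilon$. Also $H(u)\ge0.47\varepsilon$ for $u\le a$, because $K(y-a)\ge\varepsilon$ on $[0,2a]$.

Let $u_0$ be the largest $u\le g$ such that $H\le2\varepsilon$ on $(0,u]$. By (16), $G_0(u_0)\ge0.47u_0/12$. A second use of (16) gives

$$H(u)\le20\,(u/u_0)\,H(u/\sqrt2),\qquad u\ge u_0.$$

Iterating, we obtain

$$H(2^ju_0)\le2^{j^2+11j}\varepsilon,\qquad j=1,2,\dots\tag{18}$$

*Comparison of $u_0$ and $g$.* We claim that $g\le8u_0$. If $u_0<g$, then $H(u_0)=2\varepsilon$. The function $K(y-a)$ is at most $\varepsilon$ for $y\le0$, and at most $2\varepsilon$ for $0<y\le g$. So the range $y>g$ contributes at least $\varepsilon/2$ to $H(u_0)$. Comparing the two normal densities on this range, and using (18), we get

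$$\tfrac14\,\varepsilon\,e^{3g^2/8u_0^2}\le H(2u_0)\le2^{12}\varepsilon.$$

This proves the claim.

*Contradiction.* We now have $(2d+1)g\le2^{14}u_0$ and $u_0\le g$. By (17),

$$H(2^{14}u_0)\ge\phi(1)\,2^{d-14}\varepsilon>2^{495}\varepsilon.$$

But (18) bounds the left side by $2^{350}\varepsilon$. Hence $G_0$ is not nondecreasing. ∎

### Proof of Corollary 1

On the window, $\sqrt w$ is proportional to $g\sqrt V$, where $g=\kappa B^\gamma$, $B=h^2-(\kappa-\kappa_0)^2$ and $\gamma\in\{\frac12,1\}$. Let primes denote derivatives in $k$. Then

$$g''\le\kappa B^{\gamma-1}\{B+\gamma(2B'+B'')\},\qquad2B'+B''=-2\kappa(4\kappa-3\kappa_0).$$

Put $\Delta=\kappa-\kappa_0+h\ge0$. We have $B\le2h\Delta$. Since $h\le\kappa_0/4$, we also have $4\kappa-3\kappa_0\ge4\Delta$ and $\kappa\ge3h$. The expression in braces is therefore at most $\Delta(2h-8\gamma\kappa)\le0$. So $g$ is concave, and $w$ is log-concave and hence unimodal.

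Write $\sqrt V=e^{-U}$, where $U$ is convex with a minimum at $0$. Suppose that $k^*>0$. On the part of $(0,k^*)$ where $w>0$, the right derivative of $ge^{-U}$ is $e^{-U}(g'-gU')\ge0$. There $U'\ge0$, and so $g'\ge0$. Both $e^{-U}$ and $g'-gU'$ are thus nonnegative and nonincreasing, which shows that $\sqrt w$ is concave there. The case $k^*<0$ follows by reflection, and the case $k^*=0$ is immediate. ∎

### Proof of Corollary 2

We use the uniform strong law (Jennrich, 1969, Theorem 2). It states that averages of i.i.d. random functions, continuous on a compact set and dominated by an integrable variable, converge uniformly to their mean almost surely.

The summands of $L_n'$ and $L_n''$ are dominated on the interval by a constant times $1+|e_i|$. Hence $L_n'\to L'$ and $L_n''\to L''$ uniformly there. By Theorem 1, $L''$ is bounded below by a positive constant on every sufficiently small neighborhood of $\hat\sigma$. On the rest of the interval, $L'$ is bounded away from zero and has the sign of $\sigma-\hat\sigma$. For large $n$, the same holds for $L_n$. Thus $L_n'$ has exactly one zero in the interval, changes sign there from negative to positive, and this zero lies in the chosen neighborhood. ∎
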